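# Convex Analysis of Mixtures under Unknown Elliptical Noise of Arbitrary Strength

Claude

*Autonomous unpublished manuscript*

*Abstract*— Zhu, Wang, Miller and Wang gave a necessary and sufficient condition for recovering a mixing matrix from the edges of a noise-free scatter plot of non-negative well-grounded sources. We prove that, for bounded sources, the same condition gives exact identifiability under unknown additive noise of any strength. The noise may be any finite sum of independent elliptical vectors of rank at least three. Their number, scatter matrices and radial laws are unknown, and they need have no moments. The sources may be dependent and may outnumber the mixtures. Rank three is the exact threshold. The result does not follow from deconvolution, because the law of the noise-free signal is not identifiable in this model. We show instead that the convex hull of its support is identifiable when that hull has a corner. We also treat unbounded sources and sources without well-grounded points, and give a strongly consistent estimator of the mixing matrix and the source number.

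## I. INTRODUCTION

In Blind Source Separation (BSS), one observes $M$ mixtures of $K$ hidden sources,

$$x=As+\varepsilon, \tag{1}$$

and seeks the $M\times K$ mixing matrix $A=[a_1,\dots,a_K]$. In imaging and gene expression studies the source vector $s$ is non-negative, with strongly dependent entries. A useful substitute for independence is the presence of Well-Grounded Points (WGPs), at which only one source is active [1], [2].

The main theorem of Convex Analysis of Mixtures (CAM), due to Zhu, Wang, Miller and Wang [1, Theorem 1], concerns such sources when $\varepsilon=0$. It says that the lateral edges of the data cone give the columns of $A$ exactly when no column is a non-negative or non-positive combination of the others. This permits $K>M$. Gaussian noise appears in the algorithm of [1], but not in its theorems.

Later work has taken three main directions. The first weakens well-groundedness to a sufficient scattering condition, still without noise [3], [4]. The second proves robustness to small perturbations [5]–[8]. There the noise must lie below a threshold set by the conditioning of $A$, and the error bounds do not vanish as more data arrive.

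The third direction allows random noise of fixed strength. Wu *et al.* [9] identify a simplex from uniformly distributed sources under isotropic Gaussian noise. Brunel, Klusowski and Yang [10] estimate a convex support when the Gaussian noise law is known. Chakraborty and Nguyen [11] study low-dimensional latent measures convolved with a kernel such as an isotropic Gaussian. The closest results for an unknown noise law are those of Gassiat, Le Corff and Lehéricy [12], extended to supports in [13]. They recover a light-tailed signal up to translation, provided the noise splits into two independent blocks of coordinates.

These results leave out noise that is at once strong, dependent across sensors, and of unknown law. An example is correlated Gaussian noise plus multivariate Student-$t$ interference with another scatter matrix. We prove that the CAM condition still suffices for a large nonparametric class of such noises (Theorem 1). We then remove boundedness of the sources for single elliptical noises (Theorem 2), replace well-groundedness by sufficient scattering (Theorem 3), and construct a consistent estimator (Theorem 4). Examples show the limits of these statements. All proofs are in the Appendix.

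## II. THEORY AND METHODS

### A. Assumptions of the Noisy CAM Model

A *model* consists of a matrix $A$ and the laws of independent random vectors $s$ and $\varepsilon$. Two models are *equivalent* if they give the same law of $x$ in (1). They have *the same mixing matrix* if their source numbers agree and their columns agree up to permutation and positive scaling. Write $\mathcal C\{A\}=\{Az:z\ge0\}$, and let $A_{-k}$ be $A$ without its $k$th column.

**Definition 1.** A random vector is *elliptical* with scatter matrix $\Sigma\succeq0$ if its characteristic function has the form $\psi(\xi^T\Sigma\xi)$. Its *rank* is the rank of $\Sigma$. The class $\mathcal N_r$ consists of all finite sums of independent elliptical vectors, each of rank at least $r$. It includes the empty sum $0$.

Centered Gaussian, Student-$t$, Cauchy and multivariate Laplace vectors are elliptical, as are uniform vectors on centered ellipsoids. We use the following assumptions.

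(*A*1) (Non-negativity) $s\ge0$ almost surely.

(*A*2) (Well-groundedness) For each $k$, the support of $s$ contains a point $\lambda e_k$ with $\lambda>0$, where $e_k$ is the $k$th coordinate vector.

(*A*3) For each $k$, neither $a_k$ nor $-a_k$ belongs to $\mathcal C\{A_{-k}\}$.

(*A*4) $A$ has full column rank.

(*A*5) (Noise) $\varepsilon\in\mathcal N_3$.

Assumptions (*A*1)–(*A*4) correspond to those of [1], and (*A*4) is used only in Theorem 3. The setting of [1] is recovered by taking $\varepsilon=0$ and $s$ uniform on the columns of a source matrix. Here (*A*2) does not require WGPs to have positive probability, so sources with densities are allowed.

### B. Identifiability of the Noisy CAM Model

**Definition 2.** The *hull* $\mathcal H$ of a random vector $y$ is the closed convex hull of its support. Its lower support function and its barrier cone are

$$m(u)=\inf_{z\in\mathcal H}u^Tz=\operatorname*{ess\,inf}u^Ty,\qquad \mathcal B=\{u:m(u)>-\infty\}.$$

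A point $z_0\in\mathcal H$ is a *corner of order $p$* if its normal cone $\{u:u^Tz_0=m(u)\}$ has dimension at least $p$.

Suppose that one law has two representations, each with independent summands:

$$y+\varepsilon\overset{d}{=}y'+\varepsilon',\qquad \varepsilon,\varepsilon'\in\mathcal N_r. \tag{2}$$

Primes will denote objects belonging to the second representation. List the scatter matrices of both noises as $\Sigma_1,\dots,\Sigma_J$, keeping one from each group of proportional matrices. Put $q_j(u)=(u^T\Sigma_ju)^{1/2}$.

**Definition 3.** Two families of vectors $u_1,\dots,u_n$ and $v_1,\dots,v_n$ are *balanced* if, for each $j$, the lists $(q_j(u_i))_i$ and $(q_j(v_i))_i$ agree up to order. The order may depend on $j$.

**Lemma 1.** Assume (2), and let $(u_i)$ and $(v_i)$ be balanced. Let $y_i$ and $y_i'$ be mutually independent copies of $y$ and $y'$. If one of

$$X=\sum_i(u_i^Ty_i+v_i^Ty_i'),\qquad X'=\sum_i(v_i^Ty_i+u_i^Ty_i')$$

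is bounded below, then $X$ and $X'$ have the same law.

Lemma 1 cancels the noise without knowing its law. The next lemma is the main step.

**Lemma 2.** Assume (2) with $2\le r\le M$. Suppose that $\mathcal B=\mathcal B'$ has non-empty interior, and that $\mathcal H$ and $\mathcal H'$ each have a corner of order $M-r+2$. Then $\mathcal H=\mathcal H'$.

For bounded signals the barrier condition is automatic. For full-rank noise, a corner of order two suffices. Under (*A*3), a WGP gives a corner of order $M-1$, which explains the rank in (*A*5).

**Theorem 1 (Identifiability of the mixing matrix).** Two equivalent models with bounded sources that satisfy (*A*1)–(*A*3) and (*A*5) have the same mixing matrix. Their noise-free signals have the same hull, and the columns are the lateral edges (extreme rays) of the cone generated by that hull.

If (*A*3) fails, the lateral edges do not give the columns even without noise [1, Theorem 1]. Thus (*A*3) remains the necessary and sufficient condition for identification by edges, at every signal-to-noise ratio. The matrix may have mixed signs, and $K$ may exceed $M$.

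Two variants follow at once.

1. For $M\ge3$, each noise may also contain a Gaussian summand of any rank. Adding an independent $N(0,I)$ vector to both models makes that summand full-rank.
2. The class $\mathcal N_3$ may be replaced by $\mathcal N_2$ if, in each model, the support of $s$ is finite or contains $0$. Each hull then has a corner of order $M$.

### C. Unbounded Sources and Sources without WGPs

When the noise is a single elliptical vector, the sources need no tail condition.

**Theorem 2 (Unbounded sources).** Two equivalent models satisfying (*A*1)–(*A*3) have the same mixing matrix in each of the following cases.

(a) $M\ge3$, both noises are elliptical of rank $M$, and the columns of $A$ and $A'$ lie in a common open half-space $\{z:w^Tz>0\}$.

(b) $M\ge3$, and both noises are elliptical of rank $M$ with proportional scatter matrices.

(c) Both noises are centered Gaussian, with arbitrary covariance matrices. In this case the covariance matrices and the laws of the noise-free signals also agree.

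Case (a) covers all non-negative mixing matrices, and more generally all matrices with positive column sums. Case (c) is the noise model adopted in [1].

Lemma 2 also carries the sufficient scattering theory over to unknown noise. Let $\Delta_K=\{z\ge0:\mathbf 1^Tz=1\}$. Following the purity condition of [3], call $s\in\Delta_K$ *sufficiently scattered* if its hull contains $\{z\in\Delta_K:\|z\|\le\gamma\}$ for some $\gamma>1/\sqrt{K-1}$.

**Theorem 3 (Identifiability without WGPs).** Consider models with $K\ge3$ sufficiently scattered sources that satisfy (*A*4) and have $\varepsilon\in\mathcal N_M$. Two equivalent models of this kind have the same columns up to permutation.

## III. ESTIMATION PROCEDURE

Let $M\ge3$. Fix integers $K_0,J_0$, constants $\alpha>0$ and $R>1$, and a function $p:(0,\infty)\to(0,1]$. Let $\Theta$ be the class of models with the following properties.

- $A$ has at most $K_0$ columns, all of unit length, and $\operatorname{dist}(\pm a_k,\mathcal C\{A_{-k}\})\ge\alpha$ for all $k$.
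- $s\ge0$ and $\|s\|\le R$. For all $k$ and $t>0$, $s$ lies within distance $t$ of the segment $[R^{-1},R]e_k$ with probability at least $p(t)$.
- $\varepsilon$ is a sum of at most $J_0$ independent elliptical vectors with $I\preceq\Sigma_j\preceq RI$.

The radial laws are unrestricted, so $\Theta$ places no bound on the size or tails of the noise. After its columns are normalized, every model of Theorem 1 with full-rank noise summands lies in some such class.

**Minimum-Distance CAM**

(1) Fix a countable list of models in $\Theta$ whose observation laws are dense among those of $\Theta$ in the Prokhorov metric.

(2) Given independent observations $x_1,\dots,x_N$, form their empirical law.

(3) Select the first listed model whose Prokhorov distance from the empirical law is within $1/N$ of the infimum. Return its matrix $\widehat A_N$ and its source number $\widehat K_N$.

**Theorem 4 (Strong consistency).** If the true model lies in $\Theta$, then almost surely $\widehat K_N=K$ for all large $N$, and $\widehat A_N\to A$ up to permutation of columns.

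## IV. EXAMPLES AND SHARPNESS

### A. Rank Two Is Not Enough

For any $M\ge2$, work in the first two coordinates. Let $y$ be uniform on $\{(3,1),(1,3)\}$, and let $\varepsilon$ be uniform on the unit circle. This noise is elliptical of rank two. The support of $y+\varepsilon$ lies in the non-negative quadrant and contains $(3,0)$ and $(0,3)$.

Hence the model with columns $(3,1),(1,3)$ and noise $\varepsilon$ is equivalent to a noise-free model with columns $e_1,e_2$. Both have bounded sources and satisfy (*A*1)–(*A*3). Theorem 1 is therefore false for $\mathcal N_2$.

### B. Symmetry Is Not Enough

Let $M\ge2$, $A=I$, and let $s$ be uniform on $\{e_1,\dots,e_M\}$. Take $\varepsilon$ uniform on $\{\pm1/(2M)\}^M$. Then $x$ has finite support, $\mathbf 1^Tx\ge1/2$, and $x$ sometimes has negative entries. Its support generates a pointed polyhedral cone other than the orthant. The edges of that cone define an equivalent noise-free model satisfying (*A*1)–(*A*3). Thus (*A*5) cannot be replaced by central symmetry with a nonsingular covariance.

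### C. The Signal Law Is Not Identifiable

Let $M\ge3$ and $f(z)=\prod_{i=1}^M\frac83\sin^4(\pi z_i)$ on $[0,1]^M$, extended by zero. Let $g$ be the standard Gaussian density, and put $\theta=1/(8\pi^2M)$.

Since $\nabla^2f\ge-4\pi^2Mf$, the function $f+\theta\nabla^2f$ is another probability density with support $[0,1]^M$. Also, $g+\theta\nabla^2g=(1+\theta(\|z\|^2-M))g$ is a rotation-invariant probability density. Now

$$f*(g+\theta\nabla^2g)=(f+\theta\nabla^2f)*g.$$

These are two equivalent models covered by Theorem 1, both with $A=I$. Their signal laws differ, and so do their noise laws.

## V. CONCLUSION AND DISCUSSION

For bounded sources, the condition of [1] identifies the mixing matrix under every noise in $\mathcal N_3$, and the rank cannot be lowered.

For $M\ge2$, Lemma 2 contains the identifiability theorem of [9], since a polytope has corners of order $M$. It dispenses with uniform sources, affine independence, Gaussianity and isotropy. The theorems of [12], [13] concern a different noise class and recover the whole signal law. Section IV-C shows that no theorem of that type holds for our class. The perturbation results [5]–[8] remain complementary: they allow small adversarial noise, and several provide efficient algorithms.

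Several ideas in the proofs have earlier sources. Cancelling unknown noise through identities between characteristic functions goes back at least to Kotlarski [14] and is central to [12]. Scaling limits of logarithms of Fourier–Laplace transforms are a standard tool for the theorem of supports [15, Ch. 16]. The one-sided uniqueness fact in Lemma 1 is classical (see [16]), and we include a proof. The last step of Theorem 3 is the inscribed-ellipsoid argument of [17]. For $M=1$, Theorem 2(c) is covered by [18]. The new steps are the determinant construction of balanced families and the use of disjoint branch cuts, together with a corner, to eliminate each noise summand separately.

We claim neither a convergence rate nor computational efficiency for the estimator. For unbounded sources, we also leave open whether Theorem 2(a) extends to sums of elliptical noises, and whether its half-space condition can be dropped.

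## APPENDIX

### A. Proof of Lemma 1

Write $\varphi_Z$ for the characteristic function of $Z$, and let $x=y+\varepsilon$. Expanding $\prod_i\varphi_x(\tau u_i)\varphi_x(\tau v_i)$ in two ways gives

$$\varphi_X(\tau)\prod_i\varphi_\varepsilon(\tau u_i)\varphi_{\varepsilon'}(\tau v_i)=\varphi_{X'}(\tau)\prod_i\varphi_\varepsilon(\tau v_i)\varphi_{\varepsilon'}(\tau u_i).$$

The two noise products are equal by balance, and they are non-zero near $\tau=0$. Hence $\varphi_X=\varphi_{X'}$ on some interval $(-a,a)$. By symmetry and a common shift, assume $X\ge0$.

For small $\delta>0$, define

$$h(z)=\prod_{k\ge1}\left(\frac{\sin(\delta z/k^{3/2})}{\delta z/k^{3/2}}\right)^2.$$

This is entire of exponential type less than $a$. On the real line $0\le h\le1$. Moreover $h(t)\le Ce^{-c|t|^{2/3}}$, because every factor with $k\le(\delta|t|/e)^{2/3}$ is at most $e^{-2}$.

For each $b>0$, the function $g_b(z)=\cos^2(b\sqrt z)h(z)$ is therefore entire of type less than $a$ and rapidly decreasing on $\mathbb R$. By the Paley–Wiener theorem, its Fourier transform is supported in $(-a,a)$. Consequently

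$$\mathbb Eg_b(X')=\mathbb Eg_b(X)\le1.$$

For $t<0$ we have $g_b(t)=\cosh^2(b\sqrt{|t|})h(t)$. Letting $b\to\infty$ shows that $\mathbb P(X'<0,\ h(X')>0)=0$. The zeros of $h$ are non-zero and form a countable set that scales as $1/\delta$. Two suitable values of $\delta$ thus give disjoint zero sets, and so $X'\ge0$.

Both characteristic functions now extend holomorphically to the upper half-plane, continuously up to its boundary. They agree on a boundary interval, so Schwarz reflection and the identity theorem show that they agree everywhere. ∎

### B. Proof of Lemma 2

We use the compactness theorem for subharmonic functions [15, Theorem 4.1.9]. Let $U_n$ be subharmonic on a connected open set, uniformly bounded above, and bounded below at one fixed point. Then a subsequence converges in $L^1_{\rm loc}$ to a subharmonic function $U$, and $\limsup U_n\le U$ pointwise along that subsequence. With the maximum principle, this gives

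$$U_n\le\eta_n\to0\ \text{ and }\ \liminf U_n(0)\ge0\quad\Longrightarrow\quad U_n\to0\text{ in }L^1_{\rm loc}. \tag{3}$$

If $J=0$, there is no noise and nothing to prove. Otherwise let $\Gamma=\operatorname{int}\mathcal B$, and put $d=m-m'$ on $\mathcal B$. The function $m$ is concave, positively homogeneous, and continuous on $\Gamma$. The transform $L(t)=\mathbb Ee^{-t^Ty}$ is holomorphic for $\operatorname{Re}t\in\Gamma$, and

$$|L(t)|\le e^{-m(\operatorname{Re}t)},\qquad \lim_{T\to\infty}T^{-1}\log L(Tu)=-m(u)\quad(u\in\Gamma). \tag{4}$$

The same holds for the transform $L'$ of $y'$.

*Step 1: Lines with disjoint branch cuts.* Call a linearly independent real pair $(u,v)$ *generic* if every $\Sigma_j$ is positive definite on its span and the numbers

$$\beta_j=-u^T\Sigma_jv/q_j(v)^2$$

are distinct. Generic pairs are dense, because each requirement is the non-vanishing of a non-zero polynomial. For the Gram determinants this follows from $r\ge2$. If $\beta_i=\beta_j$ identically, then $\nabla\log q_i=\nabla\log q_j$ on an open set, which would make $\Sigma_i$ and $\Sigma_j$ proportional.

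For a generic pair and $\zeta\in\mathbb C$,

$$(u+\zeta v)^T\Sigma_j(u+\zeta v)=q_j(v)^2\big((\zeta-\beta_j)^2+b_j^2\big)$$

with $b_j>0$. This value lies in $(-\infty,0]$ exactly on

$$S_j=\{\beta_j+it:t\in\mathbb R,\ |t|\ge b_j\}.$$

The closed sets $S_j$ are pairwise disjoint. Off $S_j$, let $\rho_j(\zeta)$ be the principal square root of this value, and put $G_j=\operatorname{Re}\rho_j$. Then $G_j$ is positive and harmonic off $S_j$, and it extends continuously by zero to $S_j$.

It follows that $q_1,\dots,q_J$ are linearly independent on $\Gamma$. Indeed, take a generic pair with $u\in\Gamma$. A relation $\sum_j\gamma_jq_j=0$ on $\Gamma$ continues analytically to give $\sum_j\gamma_jG_j=0$ on $\mathbb C$. Then $\gamma_kG_k$ is harmonic near $S_k$, where the non-constant function $G_k$ attains its minimum. So $\gamma_k=0$.

We can therefore fix $w_1,\dots,w_J\in\Gamma$ such that all $q_j(w_i)>0$ and

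$$D=\det[q_j(w_i)]_{i,j=1}^J\ne0.$$

*Step 2: A determinant identity.* Let $w_0\in\mathcal B$. For each permutation $\pi$ of $\{0,\dots,J\}$, put

$$u_\pi=\Big(\prod_{j=1}^Jq_j(w_{\pi(j)})\Big)w_{\pi(0)}\in\mathcal B.$$

Exchanging $\pi(0)$ and $\pi(j)$ reverses the parity of $\pi$ and leaves $q_j(u_\pi)$ unchanged. Thus the even and odd permutations give balanced families. Apply Lemma 1. Comparing essential infima and Laplace transforms gives

$$\sum_\pi\operatorname{sgn}(\pi)\,d(u_\pi)=0, \tag{5}$$

and, for $T>0$,

$$\prod_{\pi\text{ even}}L(Tu_\pi)\prod_{\pi\text{ odd}}L'(Tu_\pi)=\prod_{\pi\text{ odd}}L(Tu_\pi)\prod_{\pi\text{ even}}L'(Tu_\pi). \tag{6}$$

There are constants $\lambda_\pi>0$, independent of $w_0$, such that

$$u_\pi=\begin{cases}\lambda_\pi w_0,&\pi(0)=0,\\ \lambda_\pi q_j(w_0)\,w_{\pi(0)},&\pi(j)=0\text{ for some }j\ge1.\end{cases}$$

Also $\sum_{\pi(0)=0}\operatorname{sgn}(\pi)\lambda_\pi=D$. Hence (5) says that

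$$d=\sum_{j=1}^Jc_jq_j\ \text{ on }\mathcal B,\qquad c_j=-\frac1D\sum_{\pi(j)=0}\operatorname{sgn}(\pi)\lambda_\pi d(w_{\pi(0)}). \tag{7}$$

It remains to show that every $c_j$ vanishes.

*Step 3: Isolating one coefficient.* Fix a generic pair with $u\pm v\in\Gamma$. Let

$$\mathcal S=\{\zeta:|\operatorname{Re}\zeta|<1\},\qquad \Omega=\mathcal S\setminus\bigcup_jS_j,\qquad \eta=\max\{-m(u+v),-m(u-v)\}.$$

The set $\Omega$ is connected, since each of its points is joined vertically within $\Omega$ to $(-1,1)$. We claim that there is a subharmonic function $U$ on $\mathcal S$ with

$$U\le\eta,\qquad U(0)\ge-m(u),\qquad \nabla^2(U+c_kG_k)\ge0\ \text{ on }\mathcal S\text{ for every }k, \tag{8}$$

where the Laplacian is taken in the sense of distributions.

Set $w_0=u+\zeta v$ and replace $q_j(w_0)$ by $\rho_j(\zeta)$. Each $u_\pi(\zeta)$ is then holomorphic on $\Omega$, with real part in $\Gamma$. Identity (6) holds for real $\zeta\in(-1,1)$, and hence throughout $\Omega$. None of its factors vanishes at $\zeta=0$.

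Suppose $\pi(j)=0$ with $j\ge1$. The function

$$T^{-1}\log|L(Tu_\pi(\zeta))|+\lambda_\pi m(w_{\pi(0)})G_j(\zeta)$$

is subharmonic on $\Omega$. By (4), it is non-positive and tends to zero at $\zeta=0$ as $T\to\infty$. By (3), it tends to zero in $L^1_{\rm loc}(\Omega)$. The same holds with primes.

Define $U_T(\zeta)=T^{-1}\log|L(T(u+\zeta v))|$, and define $U_T'$ likewise. Take logarithms of absolute values in (6) and divide by $T$. The definition of $c_j$ gives

$$\sum_{\pi(0)=0}\operatorname{sgn}(\pi)\lambda_\pi\big(U_{\lambda_\pi T}-U'_{\lambda_\pi T}\big)\longrightarrow-D\sum_jc_jG_j\quad\text{in }L^1_{\rm loc}(\Omega). \tag{9}$$

The functions $U_T$ are subharmonic on the whole strip $\mathcal S$. By (4) and concavity, $U_T\le\eta$ and $U_T(0)\to-m(u)$. For each $T_0>0$, the family $\{U_T:T\ge T_0\}$ is therefore bounded in $L^1_{\rm loc}(\mathcal S)$. The corresponding statements hold for $U_T'$.

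Consider the subharmonic averages

$$\overline U_n=\frac1n\int_0^nU_{e^\tau}\,d\tau,\qquad \overline U_n'=\frac1n\int_0^nU'_{e^\tau}\,d\tau.$$

Along a subsequence they converge to subharmonic functions $U$ and $U'$, with $U\le\eta$ and $U(0)\ge-m(u)$. Replacing $e^\tau$ by $\lambda_\pi e^\tau$ changes an average by $O(1/n)$ in $L^1_{\rm loc}$. Averaging (9) and dividing by $D$ thus gives $U-U'=-\sum_jc_jG_j$ almost everywhere on $\mathcal S$. Equivalently,

$$U+c_kG_k=U'-\sum_{j\ne k}c_jG_j\quad\text{almost everywhere}.$$

The left side is subharmonic off $S_k$. The right side is subharmonic off $\bigcup_{j\ne k}S_j$. The cuts are disjoint, so these two open sets cover $\mathcal S$. This proves (8).

*Step 4: Using the corner.* Translate $y$ and $y'$ by the same vector, so that the given corner of $\mathcal H$ is $0$. This changes neither $d$ nor the $c_j$. Now $m\le0$ everywhere, and $m=0$ on the normal cone $F$ at $0$.

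Fix $k$. We have $\dim F\ge M-r+2$ and $\dim\ker\Sigma_k\le M-r$. So the form $q_k^2$ has rank at least two on the span of $F$. Choose $u$ in the relative interior of $F$ with $q_k(u)>0$. Then choose a small $v$ in the span of $F$ such that

$$u^T\Sigma_kv=0,\qquad q_k(v)>0,\qquad u\pm v\in F.$$

For $w\in\Gamma$ and $\theta>0$, the vectors $u+\theta w\pm v$ lie in $\Gamma$, and

$$\theta m(w)\le m(u+\theta w\pm v)\le0.$$

Generic pairs are dense and $m$ is continuous on $\Gamma$. Hence there are generic pairs $(u_n,v_n)\to(u,v)$ with $u_n\pm v_n\in\Gamma$ and $m(u_n\pm v_n)\to0$.

Apply Step 3 to each pair. The resulting functions satisfy $U^{(n)}\le\eta_n\to0$ and $U^{(n)}(0)\ge0$, so $U^{(n)}\to0$ in $L^1_{\rm loc}(\mathcal S)$ by (3). The map $z\mapsto\operatorname{Re}\sqrt z$ is continuous on all of $\mathbb C$. The corresponding functions $G_k^{(n)}$ therefore converge locally uniformly to

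$$G(\zeta)=\operatorname{Re}\sqrt{q_k(u)^2+\zeta^2q_k(v)^2}.$$

Passing to the limit in (8) shows that $c_kG$ is subharmonic on $\mathcal S$. But $G\ge0$, $G(0)>0$, and $G(it)=0$ for large real $t$. If $c_k<0$, then $c_kG$ is non-constant and attains its maximum inside $\mathcal S$, which is impossible. Thus $c_k\ge0$.

Exchanging the two representations replaces $c_k$ by $-c_k$. The corner of $\mathcal H'$ therefore gives $c_k\le0$. By (7), $m=m'$ on $\mathcal B$, and both equal $-\infty$ elsewhere. Hence $\mathcal H=\mathcal H'$. ∎

### C. Proof of Theorem 1

By (*A*3), no non-trivial non-negative combination of the columns vanishes. Gordan's theorem of the alternative gives a vector $w$ with $w^Ta_l>0$ for all $l$.

Also by (*A*3), no non-trivial non-negative combination of the columns of $A_{-k}$ is a real multiple of $a_k$. Apply Gordan's theorem to their projections onto $a_k^\perp$. It gives a vector $u_k$ with

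$$u_k^Ta_k=0,\qquad u_k^Ta_l>0\quad(l\ne k).$$

Thus the columns span $K$ distinct extreme rays of $\mathcal C\{A\}$. There are no other extreme rays, since the columns generate the cone.

Let $\mathcal H$ be the hull of $y=As$. By (*A*1) and (*A*2), $\mathcal H$ lies in $\mathcal C\{A\}$ and contains a point $\lambda_ka_k$, with $\lambda_k>0$, for each $k$. So $\mathcal H$ generates $\mathcal C\{A\}$. Its normal cone at $\lambda_ka_k$ contains a neighborhood of $u_k$ in $a_k^\perp$. This point is therefore a corner of order $M-1$. None of these facts uses boundedness.

For bounded sources, $\mathcal B=\mathcal B'=\mathbb R^M$. If $M\ge3$, Lemma 2 with $r=3$ gives $\mathcal H=\mathcal H'$. If $M\le2$, then (*A*5) forces both noises to vanish, and the same equality is immediate. Hence $\mathcal C\{A\}=\mathcal C\{A'\}$, and their extreme rays agree. ∎

### D. Proof of Theorem 2

Put $y=As$ and $y'=A's'$. By Appendix C, both barrier cones have non-empty interior and both hulls have corners of order $M-1$. In cases (a) and (b), it therefore suffices to prove $\mathcal B=\mathcal B'$ and apply Lemma 2. We use the fact that a sum of independent real random variables is bounded below only if each summand is.

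*Case (b).* There is a single norm $q$. Given a non-zero $u\in\mathcal B$, choose $v\in\mathcal B'$ with $q(v)=q(u)$. These one-element families are balanced, and $X$ in Lemma 1 is bounded below. So is $X'$, whence $u\in\mathcal B'$. The reverse inclusion follows by symmetry.

*Case (a).* By (b), we may assume that the two norms $q,q'$ are not proportional. The half-space condition gives a non-empty open convex cone $\Gamma_0\subset(\mathcal B\cap\mathcal B')\setminus\{0\}$. The ratio $\kappa=q'/q$ is non-constant on $\Gamma_0$. Thus the range of $\log\kappa$ on $\Gamma_0$ contains an interval $[a,b]$ with $a<b$.

Fix a non-zero $u_1\in\mathcal B$. For large $n$, the interval $[na-(n-1)b,\ nb-(n-1)a]$ contains $\log\kappa(u_1)$. We can then choose $u_2,\dots,u_n,v_1,\dots,v_n\in\Gamma_0$ such that

$$\prod_{i=1}^n\kappa(u_i)=\prod_{i=1}^n\kappa(v_i).$$

Rescale $v_1,u_2,v_2,\dots,v_n$ successively by positive factors so that

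$$q(v_i)=q(u_i)\quad(i\le n),\qquad q'(u_{i+1})=q'(v_i)\quad(i<n).$$

The product identity is unaffected, and it forces $q'(u_1)=q'(v_n)$. The families are therefore balanced. Again $X$ is bounded below, so Lemma 1 gives $u_1\in\mathcal B'$. By symmetry, $\mathcal B=\mathcal B'$.

*Case (c).* Let $\Sigma,\Sigma'$ be the covariance matrices, and put $Q(\xi)=\xi^T(\Sigma-\Sigma')\xi$. Then $\varphi_y=\varphi_{y'}e^{Q/2}$. Suppose $\Sigma\ne\Sigma'$. After exchanging the models if necessary, $Q<0$ on a non-empty open set.

The open set $\{w:w^Ta_k>0\text{ for all }k\}$ contains a basis. Applying one invertible linear map to both models, we may thus assume $y\ge0$. Then $\varphi_y$ extends to the product of the closed upper half-planes. It is continuous there, bounded in modulus by one, and holomorphic in each variable on the open half-plane.

A bounded holomorphic function $f$ on the upper half-plane, continuous up to the boundary, satisfies the Poisson inequality [19, Ch. II]

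$$\log|f(i)|\le\int_{\mathbb R}\frac{\log|f(t)|}{\pi(1+t^2)}\,dt.$$

Apply this in each variable, and use $\log|\varphi_y|\le\min\{0,Q/2\}$. For some $c>0$ and all $T>0$,

$$\log\mathbb Ee^{-T\mathbf 1^Ty}\le\frac{T^2}{2}\int_{\mathbb R^M}\min\{0,Q(\xi)\}\prod_{l=1}^M\frac{d\xi_l}{\pi(1+\xi_l^2)}\le-cT^2.$$

If $b$ is a median of $\mathbf 1^Ty$, the left side is at least $-bT-\log2$. This is a contradiction for large $T$. Hence $\Sigma=\Sigma'$ and $\varphi_y=\varphi_{y'}$. Appendix C then identifies the columns. ∎

### E. Proof of Theorem 3

Let $P,P'$ be the hulls of $s,s'$. The signal hull $AP$ is compact and has dimension $K-1$, where $2\le K-1<M$. At a relative boundary point, its normal cone has dimension at least $M-K+2\ge2$. The same holds for $A'P'$.

Lemma 2 with $r=M$ gives $AP=A'P'$. Thus $K=K'$, and $A=A'Z$ for an invertible matrix $Z$ with $ZP=P'$. In particular, $Z$ preserves the hyperplane $\mathbf 1^Tz=1$.

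Within this hyperplane, let $E=\{z:\|z\|\le1/\sqrt{K-1}\}$. This is the inscribed ball of the regular simplex $\Delta_K$, and its unique inscribed ellipsoid of maximum volume. Since $E\subset P,P'\subset\Delta_K$, it has the same extremal property in $P$ and $P'$. Hence $ZE=E$.

By sufficient scattering, $E$ meets the relative boundary of either hull exactly at the $K$ points $(\mathbf 1-e_k)/(K-1)$. So $Z$ permutes these points. They form a basis of $\mathbb R^K$, and therefore $Z$ is a permutation matrix. ∎

### F. Proof of Theorem 4

Almost surely, the empirical laws converge weakly to the true law of $x$. On this event the fitted observation laws converge to it as well.

Take any subsequence of the fitted models. Pass to a further subsequence on which the numbers of sources and noise summands are constant, and the mixing matrices, source laws and scatter matrices converge.

The fitted noises are tight, because the fitted observations are tight and the signals are uniformly bounded. Their summands are independent and symmetric, so

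$$\mathbb P(\|\varepsilon_j\|>t)\le2\,\mathbb P(\|\varepsilon\|>t).$$

Each summand is therefore tight, and we may assume that it converges in law. Rotation invariance of $\Sigma_j^{-1/2}\varepsilon_j$ passes to the limit, so the limiting noise satisfies (*A*5).

The inequalities $\|\pm a_k-A_{-k}z\|\ge\alpha$, for $z\ge0$, pass to the limit and give (*A*3). The limiting source is bounded and non-negative. By the portmanteau theorem, it gives mass at least $p(t)$ to the closed $t$-neighborhood of $[R^{-1},R]e_k$, for every $t>0$. Its support therefore meets this compact segment, which is (*A*2).

The limiting model is equivalent to the true model. By Theorem 1, it has the same unit columns up to permutation. Since the original subsequence was arbitrary, both assertions follow. ∎
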